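\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}

\title{\bf Nearly Optimal Approximation Schemes for Cost-Stable $k$-Means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Euclidean $k$-means instance is $\gamma$-cost-stable if using $k-1$ centers instead of $k$ raises the optimal cost by a factor of at least $1+\gamma$. Such instances have been known since 2010 to admit a $(1+\eps)$-approximation in time polynomial in $k$, but the degree of the polynomial grows with $1/\eps$. We determine when this growth can be avoided. We give an algorithm with running time $k^{O(1/\gamma)}2^{\widetilde O(1/(\gamma\eps^3))}\poly(n,d)$, which is an efficient approximation scheme for every fixed $\gamma$. A variant lowers the best previous exponent of $k$ from $O(1/(\gamma\eps^2))$ to $O(1/(\gamma\eps))$. We then show that the three exponents $1/\gamma$, $1/(\gamma\eps^3)$ and $1/(\gamma\eps)$ are optimal under the Gap Exponential Time Hypothesis, the second up to a logarithmic factor. Moreover, no scheme runs in time $f(\gamma,\eps)\poly(n,d)$, for any $f$, unless \textsc{Clique} is fixed-parameter tractable.
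\end{abstract}

\section{Introduction}

The $k$-means objective is a standard criterion for unsupervised learning and vector quantization. Given a multiset $X\subset\R^d$ of $n$ points, the task is to choose a set $C$ of at most $k$ centers minimizing
\[
\cost(X,C):=\sum_{x\in X}\dist^2(x,C),\qquad \dist(x,C):=\min_{c\in C}\|x-c\|.
\]
We write $\OPT_k$ for the minimum. When $k$ and $d$ are part of the input, it is NP-hard to approximate $\OPT_k$ within some constant factor \cite{ACKS}.

In applications, $k$ is often chosen at a value where the cost has just dropped noticeably. Ostrovsky, Rabani, Schulman and Swamy \cite{ORSS} turned this practice into the assumption $\OPT_{k-1}\ge(1+\gamma)\OPT_k$, now called \emph{cost stability}. For large $\gamma$ they obtained the ratio $1+O(1/\gamma)$. Awasthi, Blum and Sheffet \cite{ABS} showed that every fixed $\gamma>0$ permits every ratio $1+\eps$, in time $(k\log n)^{\poly(1/\gamma,1/\eps)}\poly(n,d)$. Bhattacharya, Goyal, Jaiswal and Kumar \cite{BGJK} improved this to $(k/\eps)^{O(1/(\gamma\eps^2))}\poly(n,d)$.

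In both schemes, higher accuracy raises the degree of the polynomial in $k$. Such large degrees are one reason to doubt that stability explains why clustering is easy in practice \cite{BenDavid}. An \emph{efficient} scheme would run in time $f(\eps)\poly(n,d)$, with a degree that does not depend on $\eps$. To our knowledge, the following question has been open since the work of Awasthi, Blum and Sheffet: \emph{Does cost-stable $k$-means have an efficient approximation scheme, and what is the best possible dependence on $\gamma$ and $\eps$?}

\subsection{Our contributions}

We show that an efficient scheme exists for every fixed $\gamma$. Its running time is $k^{O(1/\gamma)}2^{\widetilde O(1/(\gamma\eps^3))}\poly(n,d)$. A variant of the same algorithm has exponent $O(1/(\gamma\eps))$ in $k$ (Theorem~\ref{thm:alg}).

We also prove matching lower bounds. For every fixed $\gamma$, however large, neither $1/(\gamma\eps^3)$ nor $1/(\gamma\eps)$ can be improved by more than a constant factor under Gap-ETH (Theorem~\ref{thm:eps}). Under ETH, the factor $k^{O(1/\gamma)}$ cannot be improved even at the price of an arbitrary function of $\gamma$ and $\eps$ (Theorem~\ref{thm:gamma}). Thus the answer to the question is positive for each $\gamma$, and negative if the degree must also be independent of $\gamma$.

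\subsection{Related work}

\noindent\textbf{Clustering under cost stability.}
Besides \cite{ORSS,ABS,BGJK}, local search with $\poly(1/\gamma,1/\eps)$ swaps is an approximation scheme for stable instances \cite{CS}. Recent worst-case approximation algorithms use stable instances as a subproblem and obtain constant ratios for them at very small $\gamma$. These ratios are close to $2$ for Euclidean $k$-means \cite{Anand} and to $1.89$ for metric $k$-median \cite{Buhai}. Stability also yields smaller coresets \cite{Bansal,Huang}.

\smallskip
\noindent\textbf{Schemes for general instances.}
Without stability, a $(1+\eps)$-approximation can be found in time $2^{\widetilde O(k/\eps)}\poly(n,d)$ \cite{FMS}. Nearly matching conditional lower bounds appear in \cite{CKSS,KM}. Those bounds concern time exponential in $k$. In our hard instances, $k$ is at least exponential in $1/\eps$ or unrelated to it, and almost all centers are easy to place.

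\smallskip
\noindent\textbf{Techniques from earlier work.}
We use the sample-mean estimate of Inaba, Katoh and Imai \cite{IKI}, the distinction between cheap and expensive clusters from \cite{ABS}, and the recovery of expensive clusters by $D^2$-sampling from \cite{JKS,BGJK}. Averaging over a ball around an approximate center is the ball-$k$-means step of \cite{ORSS}. As in Huang et al.\ \cite{Huang}, we measure the effects of trimming and sampling by how far they move the cluster means. Splitting a formula into groups of clauses is a standard device in fine-grained reductions; see, e.g., \cite{PW}.

\section{Stability model and basic tools}

For a nonempty multiset $P$, let $\mu(P)$ be its mean and put $\cost(P):=\cost(P,\mu(P))$. We use the identities
\begin{align}
\cost(P,c)&=\cost(P)+|P|\,\|c-\mu(P)\|^2,\label{eq:mean}\\
\cost(P\cup Q)&=\cost(P)+\cost(Q)+\frac{|P||Q|}{|P|+|Q|}\|\mu(P)-\mu(Q)\|^2,\label{eq:merge}
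\end{align}
where $P$ and $Q$ are disjoint.

\begin{definition}[\bf Cost stability]
An instance with $k\ge2$ and $\OPT_k>0$ is \emph{$\gamma$-stable} if $\OPT_{k-1}\ge(1+\gamma)\OPT_k$.
\end{definition}

\noindent\textbf{Optimal clusters.}
Fix a $\gamma$-stable instance and an optimal partition $O_1,\dots,O_k$. Write
\[
\OPT=\OPT_k,\quad g=\gamma\OPT,\quad \mu_j=\mu(O_j),\quad n_j=|O_j|,\quad \Phi_j=\cost(O_j),\quad D_j=\min_{i\ne j}\|\mu_i-\mu_j\|.
\]
Assigning all of $O_j$ to the closest other mean leaves $k-1$ centers. By \eqref{eq:mean},
\begin{equation}\label{eq:sep}
n_jD_j^2\ge g\qquad\text{for all }j.
\end{equation}
Our algorithm needs only \eqref{eq:sep}, which is the weak deletion-stability of \cite{ABS}. A point $\ell$ is \emph{accurate for $i$} if $\|\ell-\mu_i\|\le D_i/100$.

\begin{lemma}[\bf Separation]\label{lem:sep}
Let $\ell$ be accurate for $i$, and let $y$ lie in the convex hull of $O_j$, where $j\ne i$. Then $\|y-\ell\|\ge0.49\|\mu_i-\mu_j\|\ge0.49\max\{D_i,D_j\}$.
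\end{lemma}
\begin{proof}
The points at least as close to $\mu_j$ as to $\mu_i$ form a halfspace containing $O_j$. Hence $\|y-\mu_i\|\ge\|\mu_i-\mu_j\|/2$. Also $\|\ell-\mu_i\|\le\|\mu_i-\mu_j\|/100$.
\end{proof}

\noindent\textbf{Sampling.}
A \emph{$D^2$-sample} with respect to a center set $L$ is a point $x\in X$ drawn with probability $\dist^2(x,L)/\cost(X,L)$. For $L=\emptyset$ it is a uniform point of $X$.

\begin{lemma}[\bf Sample means]\label{lem:sample}
Suppose a distribution on $X$ gives probability at least $\beta/|P|$ to each point of $P\subseteq X$. With probability at least $\beta^m/2$, the mean $y$ of $m$ independent draws satisfies $|P|\,\|y-\mu(P)\|^2\le2\cost(P)/m$.
\end{lemma}
\begin{proof}
For uniform draws from $P$, the left side has expectation $\cost(P)/m$ \cite{IKI}, so the event has probability at least $1/2$. Under the given distribution, each sequence in $P^m$ has at least $\beta^m$ times its uniform probability.
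\end{proof}

\noindent\textbf{Hardness assumptions.}
All algorithms may be randomized, with success probability $2/3$. By sparsification \cite{IPZ}, the Exponential Time Hypothesis (ETH) states that, for some $c_0>0$, satisfiability of 3-CNF formulas with $N$ clauses cannot be decided in time $O(2^{c_0N})$. Gap-ETH \cite{Dinur,MR} states the same for distinguishing satisfiable formulas from those in which every assignment violates at least $\rho N$ clauses, for some constant $\rho>0$. In Gap-ETH we may assume that each variable occurs in at most a constant number $\Delta$ of clauses \cite{PY}.

\section{Theoretical results}

Throughout, $\eps\in(0,1/2]$ and $\theta:=\eps\min\{1,\gamma\}$. Unless stated otherwise, $O(\cdot)$ and $\Omega(\cdot)$ hide absolute constants. We suppress polynomial dependence on the bit length of the coordinates.

\begin{theorem}[\bf Approximation schemes]\label{thm:alg}
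Given $\gamma$, $\eps$ and a $\gamma$-stable instance, one can compute $k$ centers of cost at most $(1+\eps)\OPT$, with probability at least $0.99$, in either of the following running times:
\begin{enumerate}
\item[(a)] $(k/\theta)^{O(1/(\gamma\eps))}\cdot\poly(n,d)$;
\item[(b)] $k^{O(1/\gamma)}\cdot(1/\theta)^{O(1/(\gamma\eps^3))}\cdot\poly(n,d)$.
\end{enumerate}
\end{theorem}

\begin{theorem}[\bf Optimal dependence on $\eps$]\label{thm:eps}
Under Gap-ETH there is a constant $c>0$ with the following property. For every fixed $\gamma>0$, no algorithm takes $\eps$ and a $\gamma$-stable instance and computes a $(1+\eps)$-approximation in time
\[
2^{c/(\gamma\eps^3)}\cdot(nd)^{c/(\gamma\eps)}\cdot\poly(n,d),
\]
even if the polynomial may depend on $\gamma$.
\end{theorem}

\begin{theorem}[\bf Optimal dependence on $\gamma$]\label{thm:gamma}
Under ETH there is a constant $c>0$ with the following property. For every sufficiently small $\gamma$ there is an $\eps\ge2^{-9/\gamma}$ such that no algorithm computes a $(1+\eps)$-approximation on $\gamma$-stable instances in time $O_\gamma((nd)^{c/\gamma})$. Moreover, a scheme with running time $f(\gamma,\eps)\poly(n,d)$ would solve $r$-\textsc{Clique} in time $f'(r)$ times a polynomial.
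\end{theorem}

\noindent\textbf{Comparison with earlier bounds.}
Bound (a) is polynomial when $\eps\ge1/\gamma\ge1/\poly(n)$, in agreement with the ratio of \cite{ORSS}. For fixed $\gamma$, it removes a factor $1/\eps$ from the exponent in \cite{BGJK}. Bound (b) removes $\eps$ from the exponent of $k$ altogether. Since $k\le n$, Theorem~\ref{thm:eps} applies to both bounds, and Theorem~\ref{thm:gamma} applies to the first factor of (b).

\smallskip
\noindent\textbf{Key ideas in the proof of Theorem~\ref{thm:alg}.}
A constant-factor solution has an accurate center for all but $O(1/\gamma)$ clusters. We guess which of its centers to discard and recover the missing ones by sampling. A ball around each retained center then contains a \emph{core}, which is a known subset of one optimal cluster. The rest of that cluster may carry most of its cost, yet it moves the mean appreciably in at most $1/(\gamma\eps)$ clusters. We estimate the sizes and means of these few \emph{tails}.

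It remains to decide which core each tail belongs to. A tail can be almost equidistant from all $k$ cores, so guessing costs $k^{1/(\gamma\eps)}$. This gives (a). For (b), we estimate the tails more precisely and attach them by a minimum-cost matching. The matching may choose the wrong cores, and so move centers that also serve points we have ignored. Stability shows that the resulting loss is only an $O(\eps)$ fraction of the cost.

\smallskip
\noindent\textbf{Key ideas in the proofs of Theorems~\ref{thm:eps} and~\ref{thm:gamma}.}
For Theorem~\ref{thm:eps}, each set of a set system becomes a point of large multiplicity. A center there gains quadratically in the number of elements it serves, which rewards exact covers. Membership has to change a squared distance only by about $\eps$, so one center can encode about $1/\eps^2$ bits, and about $1/(\gamma\eps)$ centers take part in the cover.

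For Theorem~\ref{thm:gamma}, all but about $1/\gamma$ locations receive their own center. The cost of the one nontrivial cluster is, to first order, a strictly convex function of its total weight. Using powers of two as weights forces this cluster to take one point from each of several lists. The second-order terms test whether these choices are consistent.

\begin{algorithm}[t]\small
\caption{One trial. To \emph{guess} means to choose uniformly at random. A trial in which some step is undefined is discarded.}\label{alg}
\begin{algorithmic}[1]
\Require $X$, $k$, $\gamma$, $\eps$, and a mode, (a) or (b). Put $m_{\max}=\lceil2/\eps+2\cdot10^4/\gamma\rceil$.
\Ensure $k$ centers.
\State Compute $k$ centers $A$ with $\cost(X,A)\le\alpha\OPT$, for an absolute constant $\alpha$ \cite{JV}.
\State Guess an integer $0\le u\le10^4(3+2\alpha)/\gamma$ and delete a guessed set of $u$ centers. Call the others \emph{retained}, and let $L$ consist of them.
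\State Repeat $u$ times: guess $m\in[m_{\max}]$ and add to $L$ the mean of $m$ independent $D^2$-samples with respect to $L$.
\State For each retained center $\ell_i$, let $K_i=\{x\in X:\|x-\ell_i\|\le\frac14\dist(\ell_i,L\setminus\{\ell_i\})\}$ and $\kappa_i=\mu(K_i)$.
\State Guess an integer $0\le t\le1/(\gamma\eps)$. For each $j\in[t]$, guess a power $\hat s_j\in[1,2n]$ of $1+\eps$, and let $\hat y_j$ be the mean of $m_j$ independent $D^2$-samples with respect to $L$. In mode (a), guess $m_j\in[m_{\max}]$. In mode (b), put $m_j=\lceil\eps^{-2}\rceil$.
\State Choose an injection $\sigma$ from $[t]$ to the retained indices. In mode (a), guess it. In mode (b), use minimum-cost matching to minimize
\[
\widehat M(\sigma):=\sum_j\frac{\hat s_j|K_{\sigma(j)}|}{\hat s_j+|K_{\sigma(j)}|}\|\hat y_j-\kappa_{\sigma(j)}\|^2.
\]
\State Replace each retained $\ell_i$ by $c_i=(|K_i|\kappa_i+\hat s_j\hat y_j)/(|K_i|+\hat s_j)$ if $i=\sigma(j)$, and by $c_i=\kappa_i$ if $i$ is unmatched. Return the resulting set $L$.
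\end{algorithmic}
\end{algorithm}

\section{Proof of Theorem~\ref{thm:alg}: The approximation schemes}

Let $a_j$ be the center of $A$ closest to $\mu_j$. Since $\|a_j-\mu_j\|\le\|x-\mu_j\|+\dist(x,A)$ for every $x\in O_j$,
\begin{equation}\label{eq:budget}
\sum_j\bigl(\Phi_j+n_j\|a_j-\mu_j\|^2\bigr)\le(3+2\alpha)\OPT.
\end{equation}
Call $j$ \emph{light} if its summand is at most $g/10^4$, and \emph{heavy} otherwise. We state three lemmas, deduce the theorem, and then prove the lemmas.

\begin{lemma}[\bf Accurate centers]\label{lem:centers}
With probability at least $k^{-O(1/\gamma)}\theta^{O(1/(\gamma\eps))}$, the centers after Line~3 can be numbered $\ell_1,\dots,\ell_k$ so that:
\begin{itemize}
\item each $\ell_j$ is accurate for $j$, and $\cost(X,L)=O(\OPT)$;
\item $\ell_j$ is retained if and only if $j$ is light;
\item $\cost(O_j,\ell_j)\le(1+\eps)\Phi_j$ for every heavy $j$.
\end{itemize}
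\end{lemma}

Fix an outcome with these properties. For light $j$, let
\[
T_j^0=\{x\in O_j\setminus K_j:\|x-\mu_j\|\le D_j/\eps\}.
\]
A light index $j$ is \emph{active} if $\Phi_j>\eps g$ and $|T_j^0|\ge\eps^2n_j$. There are at most $1/(\gamma\eps)$ active indices. The \emph{tail} $T_j$ is $T_j^0$ if $j$ is active, and is empty otherwise. The \emph{ignored} points are $I_j=O_j\setminus(K_j\cup T_j)$. Put $\varphi_j=\Phi_j/(n_jD_j^2)$, so that $\varphi_j\le\Phi_j/g\le10^{-4}$ for light $j$.

\begin{lemma}[\bf Cores and tails]\label{lem:cores}
For every light $j$:
\begin{enumerate}
\item[(i)] $K_j\subseteq O_j$ and $|O_j\setminus K_j|\le25\varphi_jn_j$. In particular, $|K_j|\ge0.99n_j$.
\item[(ii)] If $K_j\subseteq P\subseteq O_j$, then $\|\mu(P)-\mu_j\|\le6\varphi_jD_j$. In particular, $\kappa_j$ is accurate for $j$.
\item[(iii)] $\sum_{x\in I_j}\|x-\mu_j\|\le5\eps n_jD_j$ and $|I_j|\le25\eps n_j$.
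\item[(iv)] If $j$ is active, $D^2$-sampling gives each point of $T_j$ probability $\Omega(\gamma\eps^2)/|T_j|$.
\end{enumerate}
\end{lemma}

Suppose that $t$ is the number of active indices, and identify $[t]$ with them. For active $j$ and light $i$, define
\[
y_j=\mu(T_j),\quad E_j=|T_j|\,\|\hat y_j-y_j\|^2,\quad
\lambda_{ji}=\frac{|T_j|}{|T_j|+|K_i|},\quad M_{ji}=\lambda_{ji}|K_i|\,\|y_j-\kappa_i\|^2.
\]
Let $M(\sigma)=\sum_jM_{j\sigma(j)}$. By \eqref{eq:merge}, $M_{jj}\le\Phi_j$, so $M(\id)\le\OPT$.

\begin{lemma}[\bf Reattaching tails]\label{lem:attach}
Suppose $|T_j|\le\hat s_j\le(1+\eps)|T_j|$ for every active $j$. For every injection $\sigma$, the centers returned in Line~7 have cost at most
\[
\OPT+M(\sigma)-M(\id)+O(\eps)\bigl(\OPT+M(\sigma)\bigr)+O\Bigl(\sum_j\lambda_{j\sigma(j)}E_j\Bigr).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Condition on the event of Lemma~\ref{lem:centers}. Each $\hat s_j$ has $O(\eps^{-1}\ln 2n)$ possible values, and $(\ln2n)^t\le2n\cdot t!\le2n\,\theta^{-t}$. Thus, with probability at least $(2n)^{-1}\theta^{O(1/(\gamma\eps))}$, the guess of $t$ is right and all $\hat s_j$ satisfy the hypothesis of Lemma~\ref{lem:attach}. Given the numbers $m_j$, Lemmas~\ref{lem:sample} and~\ref{lem:cores}(iv) show that, with probability $\theta^{O(\sum_jm_j)}$,
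\begin{equation}\label{eq:E}
E_j\le2\Phi_j/m_j\qquad\text{for every active }j.
\end{equation}

\emph{Mode (a).} With probability $(\theta/k)^{O(1/(\gamma\eps))}$, we guess $\sigma=\id$ and $m_j=\lceil\Phi_j/(\eps g)\rceil$ for all active $j$. Then $\sum_jm_j\le2/(\gamma\eps)$. Lemma~\ref{lem:cores}(i) gives $\lambda_{jj}\le26\Phi_j/g$, and \eqref{eq:E} gives $E_j\le2\eps g$. Hence $\sum_j\lambda_{jj}E_j\le52\eps\OPT$. By Lemma~\ref{lem:attach}, the cost is $(1+O(\eps))\OPT$.

\emph{Mode (b).} Here $\sum_jm_j=O(1/(\gamma\eps^3))$, and \eqref{eq:E} gives $E:=\sum_jE_j\le2\eps^2\OPT$. The coefficient $\lambda_{ji}|K_i|$ in $M_{ji}$ is at most $|T_j|$. The corresponding coefficient in $\widehat M$ is between $1$ and $1+\eps$ times as large. Minkowski's inequality and the choice of $\sigma$ give
\[
\sqrt{M(\sigma)}\le\sqrt{\widehat M(\sigma)}+\sqrt E\le\sqrt{\widehat M(\id)}+\sqrt E
\le\sqrt{1+\eps}\,\bigl(\sqrt{M(\id)}+\sqrt E\bigr)+\sqrt E.
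\]
Thus $M(\sigma)\le M(\id)+O(\eps)\OPT$. By Lemma~\ref{lem:attach}, the cost is again $(1+O(\eps))\OPT$.

A trial therefore succeeds with probability at least $(2n)^{-1}(\theta/k)^{O(1/(\gamma\eps))}$ in mode (a), and at least $(2n)^{-1}k^{-O(1/\gamma)}\theta^{O(1/(\gamma\eps^3))}$ in mode (b). It takes time polynomial in $n$, $d$ and the number of samples. Repeat it five times the reciprocal of this probability and return the cheapest solution. Rescaling $\eps$ by a constant finishes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:centers}: Accurate centers}

For light $j$, the center $a_j$ is accurate by \eqref{eq:sep}. No point is accurate for two indices, so these centers are distinct. By \eqref{eq:budget}, the number $u$ of heavy indices is at most $10^4(3+2\alpha)/\gamma$. Hence Line~2 retains exactly the centers $\ell_j=a_j$ of the light indices with probability $k^{-O(1/\gamma)}$.

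Let $J$ be the set of indices that have a center so far. We maintain the property that every heavy $j\in J$ satisfies
\begin{equation}\label{eq:heavy}
n_j\|\ell_j-\mu_j\|^2\le\min\{\eps\Phi_j,\ g/10^4\}.
\end{equation}
In particular, all current centers are accurate. We claim that if $J\ne[k]$, then for some $j\notin J$, $D^2$-sampling gives each point of $O_j$ probability $\Omega(\gamma)/n_j$.

If $J=\emptyset$, then $k=u=O(1/\gamma)$, and we take the largest cluster. Otherwise let $R_j=\min_{i\in J}\|\mu_i-\mu_j\|$, and choose $j\notin J$ maximizing $n_jR_j^2$. This maximum is at least $g$. Each $\mu_i$ with $i\notin J$ is within $1.01R_i$ of $L$. By \eqref{eq:mean}, \eqref{eq:budget} and \eqref{eq:heavy},
\[
\cost(X,L)\le O(\OPT)+2u\,n_jR_j^2=O(1/\gamma)\,n_jR_j^2.
\]
Every $x\in O_j$ has $\dist(x,L)\ge0.49R_j$ by Lemma~\ref{lem:sep}. This proves the claim.

With probability $1/m_{\max}$, we guess $m=\lceil2/\eps+2\cdot10^4\Phi_j/g\rceil$. By Lemma~\ref{lem:sample}, the new center then satisfies \eqref{eq:heavy} with probability $\theta^{O(m)}$. These values of $m$ sum to $O(u/\eps+1/\gamma)=O(1/(\gamma\eps))$ over the heavy indices. After $u$ successful steps, the assertions follow from \eqref{eq:mean}, \eqref{eq:budget} and \eqref{eq:heavy}. \qed

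\subsection{Proof of Lemma~\ref{lem:cores}: Cores and tails}

All centers are accurate, so the radius defining $K_j$ lies in $[0.245D_j,0.255D_j]$. Lemma~\ref{lem:sep} gives $K_j\subseteq O_j$. With the same lemma, every $x\in O_j\setminus K_j$ satisfies
\begin{equation}\label{eq:far}
\|x-\mu_j\|\ge D_j/5\qquad\text{and}\qquad\dist(x,L)\ge D_j/5.
\end{equation}
The first inequality proves (i). It also gives
\begin{equation}\label{eq:pull}
\sum_{x\in O_j\setminus K_j}\|x-\mu_j\|\le5\Phi_j/D_j=5\varphi_jn_jD_j.
\end{equation}
Since $\sum_{x\in P}(x-\mu_j)=-\sum_{x\in O_j\setminus P}(x-\mu_j)$ and $|P|\ge0.99n_j$, part (ii) follows.

For (iii), if $\Phi_j\le\eps g$, the bound on the sum follows from \eqref{eq:pull}. Otherwise, the points farther than $D_j/\eps$ from $\mu_j$ contribute at most $\eps\Phi_j/D_j\le\eps n_jD_j$. The points of $T_j^0$ are ignored only if $|T_j^0|<\eps^2n_j$, and then they contribute at most $\eps n_jD_j$. The bound on $|I_j|$ now follows from \eqref{eq:far}.

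For (iv), each point of $T_j$ has probability $\Omega(D_j^2/\OPT)$ by \eqref{eq:far}, and $|T_j|D_j^2\ge\eps^2g$. \qed

\subsection{Proof of Lemma~\ref{lem:attach}: Reattaching tails}

Heavy clusters cost at most $(1+\eps)\Phi_j$ each. For light $i$, let $P_i=K_i\cup T_j$ if $i=\sigma(j)$, and $P_i=K_i$ if $i$ is unmatched. The sets $P_i\cup I_i$ partition the points of the light clusters. We first serve $P_i\cup I_i$ from $b_i=\mu(P_i)$, and then pass to $c_i$.

\smallskip
\noindent\emph{Cores and tails.} Applying \eqref{eq:merge} for $\sigma$ and for the identity gives
\begin{equation}\label{eq:P}
\sum_i\cost(P_i,b_i)=\sum_i\cost(K_i\cup T_i)+M(\sigma)-M(\id)\le\sum_i\cost(K_i\cup T_i,\mu_i)+M(\sigma)-M(\id).
\end{equation}

\noindent\emph{Ignored points.} Put $\delta_i=\|b_i-\mu_i\|$. Lemma~\ref{lem:cores}(iii) gives
\begin{equation}\label{eq:I}
\cost(I_i,b_i)\le\cost(I_i,\mu_i)+10\eps n_iD_i\delta_i+25\eps n_i\delta_i^2.
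\end{equation}
If $i$ is unmatched or receives its own tail, then $\delta_i\le6\varphi_iD_i$ by Lemma~\ref{lem:cores}(ii). The last two terms are then $O(\eps\Phi_i)$.

Suppose instead that $i=\sigma(j)$ with $j\ne i$. Put $r=\|b_i-\kappa_i\|=\lambda_{ji}\|y_j-\kappa_i\|$, so that
\[
M_{ji}=|K_i|\cdot r\cdot\|y_j-\kappa_i\|.
\]
The point $y_j$ lies in the convex hull of $O_j$, and $\kappa_i$ is accurate for $i$. Hence $\|y_j-\kappa_i\|\ge\max\{0.49D_i,r\}$, and so $n_iD_ir+n_ir^2=O(M_{ji})$. Since $\delta_i\le r+6\varphi_iD_i$, the last two terms of \eqref{eq:I} are $O(\eps)(\Phi_i+M_{ji})$. Together with \eqref{eq:P}, this yields
\begin{equation}\label{eq:ideal}
\sum_{i\text{ light}}\cost(P_i\cup I_i,b_i)\le\sum_{i\text{ light}}\Phi_i+M(\sigma)-M(\id)+O(\eps)\bigl(\OPT+M(\sigma)\bigr).
\end{equation}

\noindent\emph{Estimated centers.} Use \eqref{eq:mean} on $P_i$. On $I_i$, use $\|x-c_i\|^2\le(1+\eps)\|x-b_i\|^2+(1+1/\eps)\|c_i-b_i\|^2$. Since $(1+1/\eps)|I_i|\le40|P_i|$, we get
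\begin{equation}\label{eq:est}
\cost(P_i\cup I_i,c_i)\le(1+\eps)\cost(P_i\cup I_i,b_i)+41|P_i|\,\|c_i-b_i\|^2.
\end{equation}
For unmatched $i$ we have $c_i=b_i$. For $i=\sigma(j)$, write $\lambda=\lambda_{ji}$ and $\hat\lambda=\hat s_j/(\hat s_j+|K_i|)$. Then $0\le\hat\lambda-\lambda\le\eps\lambda(1-\lambda)$ and
\[
c_i-b_i=\hat\lambda(\hat y_j-y_j)+(\hat\lambda-\lambda)(y_j-\kappa_i).
\]
As $|T_j|=\lambda|P_i|$ and $M_{ji}=\lambda(1-\lambda)|P_i|\,\|y_j-\kappa_i\|^2$, it follows that $|P_i|\,\|c_i-b_i\|^2\le5\lambda E_j+2\eps^2M_{ji}$. Substituting in \eqref{eq:est} and applying \eqref{eq:ideal} proves the lemma. \qed

\section{Proof of Theorem~\ref{thm:eps}: Dependence on $\eps$}

Fix $\gamma$ and take a Gap-ETH formula with $N$ clauses, where $N$ is large in terms of $\gamma$. For an integer $h$, put
\[
s=h^2,\qquad t=\lfloor h/\gamma\rfloor,\qquad\eta=1/h,\qquad W=1000h^3.
\]
Choose the least $h$ with $N\le t\lfloor s/(6\Delta)\rfloor$. Then $N=\Theta(ts)=\Theta(h^3/\gamma)$. Split the clauses into $t$ groups of at most $s/(6\Delta)$ clauses. We may assume that each group is satisfiable, since this can be checked in time $2^{O(s)}$.

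\smallskip
\noindent\textbf{The set system.}
A \emph{link} $q$ consists of a variable and two distinct clauses containing it, one designated first and the other second. It has two elements, $(q,0)$ and $(q,1)$. For each group, and each assignment to the group's variables that satisfies its clauses, form a set $S$ as follows. If the variable of a link $q$ has value $b$, include $(q,b)$ when the first clause of $q$ is in the group, and include $(q,1-b)$ when the second is. All sets of a group receive the same number of elements, at most $s/2$. Pad them to size $s$ with \emph{private} elements, which belong to all sets of that group and to no other set.

The universe $U$ has $ts$ elements. A satisfying assignment of the formula gives $t$ sets that partition $U$. Let $k\le t2^s$ be the total number of sets.

Give each element two \emph{ports}. An element of a link between distinct groups $i$ and $j$ has ports $i,j$. Every other element belongs to a single group $i$ and has ports $i,i'$, where $i'$ is a dummy port of that group. Each port belongs to at most $2s$ elements. Let $b(x)\le s$ be the number of links between $i$ and $j$ if $x$ has ports $i,j$, and the number of elements with ports $i,i'$ if $x$ has ports $i,i'$. A set containing $x$ contains exactly $b(x)$ elements with the same ports as $x$.

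\smallskip
\noindent\textbf{The instance.}
Use orthonormal vectors indexed by the ports, elements and sets, and write $\one_T=\sum_{x\in T}\e_x$. For an element $x$ with ports $i,j$, and for a set $S$ of group $i$, define
\[
p_x=10(\e_i+\e_j)+\e_x,\qquad\ell_S=10\e_i+\e_S+\eta\one_S.
\]
The instance has one copy of each $p_x$ and $W$ copies of each $\ell_S$. Call $x$ \emph{adjacent} to $S$ if the group of $S$ is a port of $x$. Then $\|p_x-\ell_S\|^2$ equals $B:=103-2\eta$ for $x\in S$, equals $103$ for all other adjacent $x$, and equals $303$ otherwise. In particular, $\OPT_k\le103ts$. Put
\[
\pi_x=100b(x)+1+(2-2\eta)s\in[s,103s],\qquad\Pi=\sum_{x\in U}\pi_x,\qquad V_0=Bts-\Pi/W.
\]

\begin{lemma}[\bf Cost of the instance]\label{lem:cost}
If the formula is satisfiable, then $\OPT_k\le V_0+ts^2/(hW)$. For every formula and any $k'\le k$ centers, there are disjoint subsets $T_S\subseteq S$ such that the cost of the centers is at least
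\[
V_0+Z/W+(k-k')W/4,\qquad\text{where }Z:=ts^2-\sum_S|T_S|^2\ge0.
\]
\end{lemma}

\begin{lemma}[\bf Decoding]\label{lem:decode}
For any disjoint subsets $T_S\subseteq S$, some assignment violates at most $4(3\Delta+2)Z/s$ clauses.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:eps}]
Lemma~\ref{lem:cost} with $k'=k-1$ gives, for large $h$,
\[
\OPT_{k-1}-\OPT_k\ge W/4-2\eta ts-\Pi/W\ge250h^3-3h^2/\gamma\ge103\gamma ts.
\]
So the instance is $\gamma$-stable. If every assignment violates $\rho N$ clauses, the two lemmas give $\OPT_k\ge V_0+\Omega(ts^2/W)$. For large $h$, this exceeds the bound for satisfiable formulas by $\Omega(ts/h)$. Since $\OPT_k\le103ts$, a $(1+\eps)$-approximation with a suitable $\eps=\Theta(1/h)$ distinguishes the two cases.

We have $n,d\le2^{O(h^2)}$. The running time in the theorem is therefore $2^{O(ch^3/\gamma)+o(N)}=2^{O(cN)+o(N)}$, and building the instance takes time $2^{o(N)}$. For a small absolute constant $c$, this contradicts Gap-ETH.
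\end{proof}

\subsection{Proof of Lemma~\ref{lem:cost}: Cost of the instance}

For a set $S$, write $F_S(T)=\sum_{x\in T}(p_x-\ell_S)$. Suppose $T\subseteq S$ has $m$ elements, of which $m_j$ have $j$ as their port other than the group of $S$. Then $F_S(T)=10\sum_jm_j\e_j+\one_T-m\e_S-m\eta\one_S$. Since $\eta^2s=1$,
\begin{equation}\label{eq:F}
\|F_S(T)\|^2=100\sum_jm_j^2+m+(2-2\eta)m^2\le\sum_{x\in T}\pi_x-m(s-m),
\end{equation}
with equality for $T=S$.

\smallskip
\noindent\emph{Upper bound.} Take $t$ sets partitioning $U$, and cluster the elements of each such $S$ with the copies of $\ell_S$. Give every other $\ell_S$ its own center. By \eqref{eq:mean} and \eqref{eq:F}, the cost is
\[
Bts-\frac{\Pi}{W+s}\le V_0+\frac{\Pi s}{W^2}\le V_0+\frac{ts^2}{hW}.
\]

\noindent\emph{Lower bound.} Assign each $p_x$ to a nearest center. Define the \emph{saving} of a center $c$ as the sum of $B-\|p_x-c\|^2$ over its elements.

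Every saving is at most $1000s$. Indeed, three elements with pairwise disjoint ports have pairwise squared distance $402$, so their squared distances to $c$ sum to at least $402>3B$. Hence the elements with a positive contribution include no such triple. Four ports therefore meet all of them, and there are at most $8s$ of them.

If $\ell_S$ is within distance $1/2$ of a center, \emph{attach} its nearest center to $S$. Distinct points $\ell_S$ are at distance at least $\sqrt2$, so the attached centers are distinct. Let $f\ge k-k'$ sets have no attached center. Their copies cost at least $fW/4$, while the $f-(k-k')$ unattached centers save at most $1000s\le W/4$ each. The net contribution is at least $(k-k')W/4$. Put $T_S=\emptyset$ for these sets.

Now let $c=\ell_S+v$ be attached to $S$. Elements not adjacent to $S$ contribute negatively to its saving. Let $T$ be the adjacent elements assigned to $c$, and put $T_S=T\cap S$. The saving of $c$, less the cost $W\|v\|^2$ of the copies of $\ell_S$, is at most
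\[
-2\eta|T\setminus S|+2\langle F_S(T),v\rangle-W\|v\|^2\le-2\eta|T\setminus S|+\|F_S(T)\|^2/W.
\]
There are at most $2s$ summands in $F_S(T)$, each of squared norm at most $103$. Thus $\|F_S(T)\|^2\le\|F_S(T_S)\|^2+412s|T\setminus S|$. Since $412s/W\le2\eta$, the last display is at most $\|F_S(T_S)\|^2/W$. Finally, \eqref{eq:F} and $\pi_x\ge s$ give
\[
\sum_S\|F_S(T_S)\|^2\le\Pi-s\Bigl(ts-\sum_S|T_S|\Bigr)-\sum_S|T_S|(s-|T_S|)=\Pi-Z.
\]
The total cost is therefore at least $Bts-(\Pi-Z)/W+(k-k')W/4$. \qed

\subsection{Proof of Lemma~\ref{lem:decode}: Decoding}

Call $S$ \emph{chosen} if $|T_S|>3s/4$. Two sets of one group have a union of size at most $3s/2$, so each group has at most one chosen set. Let $r=ts-\sum_{S\text{ chosen}}|T_S|$. Then $\sum_S|T_S|^2\le s(ts-r)+\frac34sr$, so $r\le4Z/s$. At most $r$ elements lie outside all chosen sets.

A group without a chosen set leaves all its private elements uncovered, and it has more of these than clauses. So at most $r$ clauses belong to such groups. If two chosen sets disagree on the variable of a link between their groups, one element of that link is uncovered. So there are at most $r$ such links.

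For each variable, fix a clause containing it and use the value given by the chosen set of that clause's group, or an arbitrary value if there is none. A violated clause either belongs to a disagreeing link, or equals or shares a variable with a clause whose group has no chosen set. There are at most $(2+3\Delta)r$ such clauses. \qed

\section{Proof of Theorem~\ref{thm:gamma}: Dependence on $\gamma$}

We reduce from the following \emph{consistency problem}. There are $m\ge2$ lists $L_1,\dots,L_m$, and each item $a\in L_i$ has a key $\mathrm{key}_j(a)$ for every $j\ne i$. Items $a\in L_i$ and $b\in L_j$ \emph{agree} if $\mathrm{key}_j(a)=\mathrm{key}_i(b)$. The question is whether one can pick an item from each list so that all pairs agree. An empty list answers the question, so after duplicating items we may assume that every list has at least two.

\begin{lemma}[\bf Encoding consistency]\label{lem:consistency}
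A consistency problem with $m$ lists and $H$ items in total reduces, in time $2^{O(m)}\poly(H)$, to computing a $(1+2^{-18m})$-approximation on a $\frac1{2m}$-stable instance with $n,d\le2^{O(m)}H$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:gamma}]
Put $m=\lfloor1/(2\gamma)\rfloor$ and $\eps=2^{-18m}$. Split the $N$ clauses of a 3-CNF formula evenly into $m$ groups. Let $L_i$ list the assignments to the variables of group $i$ that satisfy its clauses. Let $\mathrm{key}_j$ be the restriction to the variables shared with group $j$. A consistent choice exists exactly when the formula is satisfiable. Lemma~\ref{lem:consistency} gives a $\gamma$-stable instance with $n,d=O_m(8^{N/m})$. An algorithm with running time $O_\gamma((nd)^{c/\gamma})$ would decide satisfiability in time $O_m(2^{O(cN+N/m)})$. For small $c$ and $\gamma$, this contradicts ETH.

For $r$-\textsc{Clique}, use one list for each pair $p<q$ in $[r]$, consisting of the ordered edges $(v_p,v_q)$. For two lists sharing an index, the key is the vertex at that index. For disjoint pairs the key is constant. Consistent choices correspond to $r$-cliques, and Lemma~\ref{lem:consistency} applies with $m=\binom r2$.
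\end{proof}

\subsection{Proof of Lemma~\ref{lem:consistency}: Encoding consistency}

Put $\tau=2^{-8m}$. Place a \emph{hub} $p_o=0$ with multiplicity $w_o=1$. For each item $a\in L_i$, place $w_a=2^{i-1}$ copies of
\[
p_a=\sqrt{1/w_a+\tau}\;\e_a+\Bigl(1-\tau\,\frac{4^m-w_a}{2}\Bigr)\e_0+\tau\sum_{j\ne i}\e_{(\{i,j\},\,\mathrm{key}_j(a))},
\]
where vectors with distinct indices are orthonormal. To make the coordinates rational, replace the first term by $2^{8m}/w_a+1$ private coordinates equal to $2^{-4m}$. There are $H+1$ distinct locations, and we set $k=H+1-m$.

For distinct items $a$ and $b$, direct expansion gives
\begin{align*}
\|p_a-p_b\|^2&=1/w_a+1/w_b+2\tau+\tau^2z_{ab},\\
\|p_a-p_o\|^2&=1/w_a+1/w_o+\tau(1-4^m+w_a)+\tau^2z_{ao},
\end{align*}
where $0\le z_{ab},z_{ao}\le16^m$. Here $z_{ao}=(4^m-w_a)^2/4+m-1$. For items of different lists,
\begin{equation}\label{eq:z}
z_{ab}=(w_a-w_b)^2/4+2(m-2)+2\cdot\one[a\text{ and }b\text{ disagree}].
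\end{equation}

Copies of a point can be served by the same center, and refining a partition never raises its cost. So $\OPT_{k'}$ is attained by a partition of the locations into exactly $k'$ parts. A part $P$ of total weight $w(P)$ costs $w(P)^{-1}\sum_{\{a,b\}\subseteq P}w_aw_b\|p_a-p_b\|^2$. The terms $1/w_a+1/w_b$ contribute exactly $|P|-1$ to this sum. If $P$ does not contain the hub, the other terms are nonnegative.

Suppose the part containing the hub has items of total weight $w$, and put $w^*=2^m-1$. Its terms linear in $\tau$ sum to
\[
\frac{\tau}{1+w}\Bigl(\sum_aw_a(1-4^m+w_a)+w^2-\sum_aw_a^2\Bigr)
=\tau\Bigl(w-\frac{4^mw}{1+w}\Bigr)
=\tau\Bigl(\frac{(w-w^*)^2}{1+w}-(w^*)^2\Bigr).
\]
Put $V_0=m-\tau(w^*)^2$. Every partition into $k'$ parts thus costs at least
\begin{equation}\label{eq:hub}
V_0+(k-k')+\tau\,\frac{(w-w^*)^2}{1+w}.
\end{equation}

Consider $k'=k$. If $w\ne w^*$, then \eqref{eq:hub} is at least $V_0+\tau2^{-m-1}$. Suppose $w=w^*$. The hub's part has at most $m$ items, and the only way to write $2^m-1$ as a sum of at most $m$ powers of two is its binary expansion. So this part has exactly one item from each list, and all other parts are singletons. By \eqref{eq:z}, such a partition costs
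\[
V+\tau^22^{1-m}\sum_{\{a,b\}\text{ disagreeing}}w_aw_b,
\]
where $V$ is a rational number determined by $m$. Whichever items are picked, this cost is at most $V_0+\tau^22^{5m}=V_0+\tau2^{-3m}\le m$.

Hence $\OPT_k=V$ if a consistent choice exists, and $\OPT_k\ge V+\tau^22^{1-m}$ otherwise. Since $2^{-18m}m<\tau^22^{1-m}$, a $(1+2^{-18m})$-approximation distinguishes the two cases. Finally, \eqref{eq:hub} gives $\OPT_{k-1}\ge V_0+1\ge\OPT_k+1/2$. As $\OPT_k\le m$, the instance is $\frac1{2m}$-stable. \qed

\section{Conclusion, limitations, and future work}

Cost-stable Euclidean $k$-means has an efficient approximation scheme for every fixed $\gamma$. Under Gap-ETH, the degree of its polynomial must grow linearly in $1/\gamma$, and its accuracy-dependent factor must be exponential in $1/(\gamma\eps^3)$. These two costs have different sources: the first comes from deciding which groups of points share a center, and the second from deciding which centers absorb the outlying points.

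A logarithmic factor separates the exponent in Theorem~\ref{thm:alg}(b) from the lower bound in Theorem~\ref{thm:eps}. Theorem~\ref{thm:gamma} uses an accuracy exponentially small in $1/\gamma$, so it does not address fixed $\eps$ with $\gamma$ tending to zero. Both lower bounds use high dimension. Our analysis also relies on the exact merging identity \eqref{eq:merge}, and we do not know the corresponding exponents for Euclidean $k$-median.

\begin{thebibliography}{99}\small
\bibitem{Anand} A. Anand, M. Charikar, V. Cohen-Addad, R. Gao, F. Grandoni, E. Lee, A. Sharma, and E. van Wijland. Spectral dual fitting for $k$-means. arXiv:2607.14654, 2026.
\bibitem{ABS} P. Awasthi, A. Blum, and O. Sheffet. Stability yields a PTAS for $k$-median and $k$-means clustering. In \emph{FOCS}, 2010.
\bibitem{ACKS} P. Awasthi, M. Charikar, R. Krishnaswamy, and A. K. Sinop. The hardness of approximation of Euclidean $k$-means. In \emph{SoCG}, 2015.
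\bibitem{Bansal} N. Bansal, V. Cohen-Addad, M. Prabhu, D. Saulpic, and C. Schwiegelshohn. Sensitivity sampling for $k$-means: Worst case and stability optimal coreset bounds. In \emph{FOCS}, 2024.
\bibitem{BenDavid} S. Ben-David. Computational feasibility of clustering under clusterability assumptions. arXiv:1501.00437, 2015.
\bibitem{BGJK} A. Bhattacharya, D. Goyal, R. Jaiswal, and A. Kumar. On sampling based algorithms for $k$-means. In \emph{FSTTCS}, 2020.
\bibitem{Buhai} R.-D. Buhai et al. A better-than-2 approximation for $k$-median, part II: Stable instances. arXiv:2610.17172, 2026.
\bibitem{CKSS} V. Cohen-Addad, Karthik C. S., D. Saulpic, and C. Schwiegelshohn. Near-optimal bounds for parameterized Euclidean $k$-means. arXiv:2603.28268, 2026.
\bibitem{CS} V. Cohen-Addad and C. Schwiegelshohn. On the local structure of stable clustering instances. In \emph{FOCS}, 2017.
\bibitem{Dinur} I. Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC TR16-128, 2016.
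\bibitem{FMS} D. Feldman, M. Monemizadeh, and C. Sohler. A PTAS for $k$-means clustering based on weak coresets. In \emph{SoCG}, 2007.
\bibitem{Huang} L. Huang, Z. Li, N. K. Vishnoi, R. Yang, and H. Zhao. Coresets for clustering under stochastic noise. arXiv:2510.23438, 2025.
\bibitem{IPZ} R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? \emph{J. Comput. Syst. Sci.}, 63(4), 2001.
\bibitem{IKI} M. Inaba, N. Katoh, and H. Imai. Applications of weighted Voronoi diagrams and randomization to variance-based $k$-clustering. In \emph{SoCG}, 1994.
\bibitem{JV} K. Jain and V. V. Vazirani. Approximation algorithms for metric facility location and $k$-median problems using the primal-dual schema and Lagrangian relaxation. \emph{J. ACM}, 48(2), 2001.
\bibitem{JKS} R. Jaiswal, A. Kumar, and S. Sen. A simple $D^2$-sampling based PTAS for $k$-means and other clustering problems. \emph{Algorithmica}, 70(1), 2014.
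\bibitem{KM} Karthik C. S. and D. Minzer. Almost optimal lower bounds under almost ETH for approximating Euclidean $k$-means. arXiv:2611.14892, 2026.
\bibitem{MR} P. Manurangsi and P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. In \emph{ICALP}, 2017.
\bibitem{ORSS} R. Ostrovsky, Y. Rabani, L. J. Schulman, and C. Swamy. The effectiveness of Lloyd-type methods for the $k$-means problem. \emph{J. ACM}, 59(6), 2012.
\bibitem{PY} C. H. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. \emph{J. Comput. Syst. Sci.}, 43(3), 1991.
\bibitem{PW} M. P\u{a}tra\c{s}cu and R. Williams. On the possibility of faster SAT algorithms. In \emph{SODA}, 2010.
\end{thebibliography}

\end{document}
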